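# Rank Tests Certify the Convergence of Ising Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank test compares the output of an approximate sampler with exact samples, using an ordering of the state space. Non-uniform ranks show that the sampler is wrong, but in general uniform ranks do not show that it is right. This paper proves that they do for the Gibbs sampler, started from the all-plus state, of any ferromagnetic Ising model with bounded local fields and bounded susceptibility. The graph may have any geometry and any degree. Order the configurations of $N$ spins by a certain weighted magnetization. At every time $t$, the bias of the rank then equals the total variation error of the sampler up to a factor $\exp(O(\log^2(t+\log N)))$. The rank test also matches the sample size of the likelihood-ratio test up to such a factor. Both results follow from a structure theorem: up to a negligible error, the law of the sampler lies stochastically between two Ising models whose added external fields are proportional.

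## 1 Introduction

We study whether a sampler that passes a rank-based goodness-of-fit test has converged. Saad, Freer, Ackerman, and Mansinghka [1] introduced the stochastic rank statistic (SRS), which ranks an observation from an unknown law $q$ among $m$ simulations from a candidate law $p$. They applied it to Markov chains for the Ising model. A flat rank histogram was read as evidence that the samples were nearly exact in the features defining the ordering. Simulation-based calibration [2] uses ranks in the same way.

A practitioner wants to conclude that the samples are nearly exact in every respect. The theory in [1] does not allow this. Its power guarantee sorts the states by $q(x)-p(x)$, which requires both probability mass functions. It also asks for about $L_\infty(p,q)^{-4}$ observations, an exponential number when all configurations are exponentially unlikely.

This paper supplies the missing implication for ferromagnetic Ising models of bounded susceptibility. With $N$ spins and a running time polylogarithmic in $N$, a single linear ordering gives the SRS the following properties.

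1. **It is sound.** The total variation error is at most $N^{o(1)}$ times the bias of the rank. Hence $N^{o(1)}/\epsilon^2$ observations suffice to detect any error larger than $\epsilon$.
2. **It is nearly optimal.** With $m=1$ it needs at most $N^{o(1)}$ times as many observations as any test, including one that knows $p$ and $q$.
3. **It locates the mixing time from one observation.** Until a $1-o(1)$ fraction of that time has passed, one observation outranks $N$ simulations with high probability.
4. **It needs no geometry.** The results cover lattices, expanders, dense graphs, and long-range interactions.

Section 2 states the problem and discusses earlier work. Section 3 gives the test and the theorems. Section 4 contains examples, and Section 5 contains applications.

## 2 The Certification Problem

Let $V$ be a set of $N$ sites and let $\mathcal T=\{-1,1\}^V$. Fix a symmetric matrix $J\ge 0$ with zero diagonal and a field $H\in\mathbb R^V$. The target law, and the same law with an added field $a\in\mathbb R^V$, are
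$$p(x)\propto\exp\big(\tfrac12\,x\cdot Jx+H\cdot x\big),\qquad p_a(x)\propto p(x)\,e^{a\cdot x}.$$
Let $\Gamma_{uv}$ be the expectation of $x_ux_v$ when $H$ is replaced by $0$. The *susceptibility* is the largest row sum of $\Gamma$.

We write $p(f)$ for an expectation, $|a|$ for the Euclidean norm, and $M(x)=\sum_vx_v$ for the magnetization. The discrete derivative at site $v$ is
$$D_vf(x)=\tfrac12\big[f(x\text{ with }x_v=1)-f(x\text{ with }x_v=-1)\big].$$
Monotonicity and inequalities between vectors are coordinatewise.

The sampler runs in continuous time. Spin $v$ turns to $\pm1$ at a rate $\alpha_v^\pm(x)$ that does not depend on $x_v$. Reversibility means that $\alpha_v^+/\alpha_v^-=e^{2S_v}$, where $S_v=H_v+(Jx)_v$. Let $P_t=e^{tL}$ be the semigroup, and let $q_t$ be the law at time $t$ from the all-plus state. Time $t$ corresponds to a $\mathrm{Poisson}(Nt)$ number of random-site updates.

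**Problem 2.1.** Find a computable ordering of $\mathcal T$ for which nearly uniform ranks imply that $\mathrm{TV}(q_t,p)$ is small.

We assume the following for some constant $B\ge1$.

- **(A1)** For every $v$, we have $|H_v|+\sum_uJ_{uv}\le B$ and $\sum_u\Gamma_{uv}\le B$.
- **(A2)** Each $\alpha_v^+$ is increasing and each $\alpha_v^-$ is decreasing. Both take values in $[1/B,1]$, and $\sum_i\|D_iD_u\alpha_v^\pm\|_\infty\le BJ_{uv}$.

The Gibbs rates $(1\pm\tanh S_v)/2$ satisfy (A2) whenever (A1) holds, after enlarging $B$. So do the Metropolis rates $\min(1,e^{\pm2S_v})$ on graphs of bounded degree. Throughout, $C$ and $c$ are positive constants that depend only on $B$ and may change from line to line.

Some structure is needed, because diagnosing the convergence of general Markov chains is computationally hard [3]. For ferromagnets, the monotone coupling used in [4] gives $\mathrm{TV}(q_t,p)\le\frac12[q_t(M)-p(M)]$. Estimating this bound to accuracy $\epsilon$ by sample means takes order $N/\epsilon^2$ observations. Identity tests for Ising models [5] use polynomially many observations. They also assume that the alternative is an Ising model, which $q_t$ generally is not.

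The closest results concern the cutoff phenomenon. On the complete graph, symmetry makes $M$ sufficient for testing $q_t$ against $p$ [6]. Lubetzky and Sly proved cutoff on lattices [7], eventually at all temperatures above the critical one [8]. For graphs of maximum degree $d$, they proved it when the inverse temperature is below a small constant times $1/d$ [9]. There they located it at the time when the squared site magnetizations sum to one. Pedrotti and Salez [10] give a general criterion for cutoff in terms of a local Poincaré constant.

In their ranges, [8, 9] give narrower windows than Theorem 3.3 below and treat all initial states. Our main result is a different statement. It compares one fixed test with the best possible test at every time, including long after mixing, and it assumes only (A1) and (A2).

The principle that a monotone, noise-stable function is correlated with a weighted majority is due, for product measures, to Benjamini, Kalai, and Schramm [11]. Our proofs use the correlation inequality of Ding, Song, and Sun [12] and the log-Sobolev inequality of Bauerschmidt and Dagallier [13]. Other borrowed ideas are credited where they appear.

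## 3 A Sound and Nearly Optimal Rank Test

Define the *response weights*
$$w_v(t)=p(D_vP_tM),\qquad v\in V.$$
To interpret them, draw an exact sample, set spin $v$ to each of its two values, and run the two chains under the monotone coupling. Then $w_v(t)$ is the expected number of sites at which they disagree at time $t$. It is at least $e^{-2t}$ (Lemma A.4).

Fix any vector $a$ with $w(t)/2\le a\le2w(t)$. Write $x\prec y$ if $a\cdot x<a\cdot y$, and break ties lexicographically. Draw $Y\sim q_t$, $X_1,\dots,X_m\sim p$, and $U_0,\dots,U_m\sim\mathrm{Uniform}(0,1)$ independently. The SRS of [1] is
$$R=\sum_{j=1}^m\Big(\mathbb I[X_j\prec Y]+\mathbb I[X_j=Y,\ U_j<U_0]\Big).$$
If $Y$ had law $p$, then $R$ would be exactly uniform on $\{0,\dots,m\}$.

> **Algorithm 1: Rank test for convergence**
>
> 1. Run $n$ independent chains from the all-plus state for time $t$.
> 2. Compute the rank $r_i\in\{0,1\}$ of each output against one fresh exact sample.
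> 3. Reject convergence if the one-sided binomial test of $\sum_ir_i$ against $\mathrm{Binomial}(n,1/2)$ rejects at level $\alpha$.

The main theorem shows that the same quantity governs this test and the best possible test. All proofs are given in the Appendix.

**Theorem 3.1.** *Assume (A1) and (A2). Let $t\ge0$ and $m=1$, and put*
$$\Lambda=\exp\big(C\log^2(t+\log N+3)\big),\qquad \rho=\min(1,|w(t)|).$$
*Then*

*(a) $\Pr\{R=1\}-\frac12\ge\rho/\Lambda$;*

*(b) $\mathrm{TV}(q_t^{\otimes n},p^{\otimes n})\le\Lambda\sqrt n\,\rho$ for every $n\ge1$.*

*In particular,*
$$\Lambda^{-2}\,\mathrm{TV}(q_t,p)\ \le\ \Pr\{R=1\}-\tfrac12\ \le\ \mathrm{TV}(q_t,p).$$

When $t$ is polylogarithmic in $N$, we have $\Lambda=\exp(O((\log\log N)^2))=N^{o(1)}$.

**Corollary 3.2.** *Suppose some test of $p$ against $q_t$ uses $n$ observations and has power exceeding its level by at least $1/3$. Then Algorithm 1 has power at least $1-\alpha$ once it is given $18\Lambda^4n\log(1/\alpha)$ observations.*

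The next theorem shows that one observation suffices until just before mixing. Let $\mu_v(t)=q_t(x_v)-p(x_v)$. Following [9], let $t_*$ be the first time at which $|\mu(t)|\le1$.

**Theorem 3.3.** *Assume (A1) and (A2), let $N$ be large in terms of $B$, and put $\omega=C(\log\log N)^2$. Then $c\log N\le t_*\le C\log N$, and*

*(a) if $t\le t_*-\omega$, then $\Pr\{R=m\}\ge1-m/N^4$ for every $m\ge1$;*

*(b) if $t\ge t_*+\omega$, then $\mathrm{TV}(q_t,p)\le1/\log N$.*

These results come from a description of $q_t$ itself. For monotone tests, the memory of the initial state acts like an external field in the direction $w(t)$.

**Theorem 3.4.** *Assume (A1) and (A2). There is $\ell_0=\ell_0(B)$ with the following property. Let $t\ge0$ and $\ell\ge\max(\ell_0,\,t+\log N)$, and put $\Lambda_\ell=\exp(C\log^2\ell)$. Then every increasing $f:\mathcal T\to[0,1]$ satisfies*
$$p_{w(t)/\Lambda_\ell}(f)-e^{-5\ell}\ \le\ q_t(f)\ \le\ p_{\Lambda_\ell w(t)}(f)+e^{-5\ell}.$$

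The density of $q_t$ with respect to $p$ is increasing, so the most powerful test is monotone. This is why a comparison on increasing functions controls all tests.

## 4 Examples

### 4.1 Models that satisfy the assumptions

With bounded $H$, assumption (A1) holds uniformly in $N$ in the following cases.

- Subsets of $\mathbb Z^d$ at any fixed temperature above the critical one [14].
- Graphs of maximum degree $d\ge3$ with coupling $\beta$ satisfying $(d-1)\tanh\beta\le1-\epsilon$, by the self-avoiding walk bound [15]. The degree may grow with $N$.
- Any $J$ whose row sums are at most $1-\epsilon$, by the same bound.

If a transitive group of site permutations preserves the model and the rates, then $w(t)$ is a constant vector. In that case the plain magnetization $M$ is a valid ordering at every time.

### 4.2 The weights are needed

Take $H=0$ and the Gibbs sampler. Match about $N^{1/3}$ sites in pairs with $\tanh J_{uv}=3/4$, and leave the other sites isolated. Then $w_v(t)=\mu_v(t)$ equals $e^{-t/4}$ on paired sites and $e^{-t}$ elsewhere, so $t_*\sim\frac23\log N$.

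At $t=0.6\log N$, Theorem 3.3 gives $\mathrm{TV}(q_t,p)\to1$. However, the isolated spins have mixed, and the paired spins shift $M$ by only $O(N^{1/3})=o(\sqrt N)$. For fixed $m$, the ranks under plain magnetization are therefore asymptotically uniform.

### 4.3 The initial state matters

Take $H=0$ and start the Gibbs sampler from independent fair spins. Both its law and $p$ are invariant under $x\mapsto-x$, and this map reverses $\prec$. So for $m=1$ the rank is exactly uniform at all times, however far the chain is from $p$. Theorem 3.1 cannot hold for arbitrary initial laws.

## 5 Applications

### 5.1 Confidence bounds on sampler error

Let $\bar r$ be the mean rank in Algorithm 1. By Theorem 3.1 and Hoeffding's inequality, with probability at least $1-\alpha$,
$$\mathrm{TV}(q_t,p)\le\Lambda^2\Big(\bar r-\tfrac12+\sqrt{\log(1/\alpha)/(2n)}\Big).$$
This bound controls every event, including events about energy or connected components that the ordering never examines.

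### 5.2 Computing the ordering and the error

The number of disagreements that defines $w_v(t)$ lies in $[0,N]$ and has mean at least $e^{-2t}$. By the Chernoff bound, $O(Ne^{2t}\log N)$ coupled runs per site estimate all the weights within a factor $2$, with high probability. Given an exact sampler, this takes polynomial time when $t=O(\log N)$.

Theorem 3.1 implies $\rho/\Lambda\le\mathrm{TV}(q_t,p)\le\Lambda\rho$. The same computation therefore approximates the total variation error within a factor $N^{o(1)}$.

## 6 Conclusion

For ferromagnetic Ising models of bounded susceptibility, one linear ordering makes the SRS a sound and nearly optimal test of convergence. The square-lattice temperatures $3$ and $8$ studied in [1] lie in this regime, although that paper uses a different ordering. Our constants are not optimized, so the results do not give a numerical certificate for a $64\times64$ lattice. We do not know whether $\Lambda$ can be replaced by a constant, or whether linear orderings remain sound at and below the critical temperature.

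## References

1. F. Saad, C. Freer, N. Ackerman, V. Mansinghka. A family of exact goodness-of-fit tests for high-dimensional discrete distributions. AISTATS, 2019.
2. S. Talts, M. Betancourt, D. Simpson, A. Vehtari, A. Gelman. Validating Bayesian inference algorithms with simulation-based calibration. arXiv:1804.06788.
3. N. Bhatnagar, A. Bogdanov, E. Mossel. The computational complexity of estimating MCMC convergence time. RANDOM, 2011.
4. J. Propp, D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms*, 1996.
5. C. Daskalakis, N. Dikkala, G. Kamath. Testing Ising models. SODA, 2018.
6. J. Ding, E. Lubetzky, Y. Peres. The mixing time evolution of Glauber dynamics for the mean-field Ising model. arXiv:0806.1906.
7. E. Lubetzky, A. Sly. Cutoff for the Ising model on the lattice. *Invent. Math.*, 2013.
8. E. Lubetzky, A. Sly. Information percolation and cutoff for the stochastic Ising model. *J. Amer. Math. Soc.*, 2016.
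9. E. Lubetzky, A. Sly. Universality of cutoff for the Ising model. arXiv:1407.1761.
10. F. Pedrotti, J. Salez. The local product condition implies cutoff. arXiv:2607.05345.
11. I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 1999.
12. J. Ding, J. Song, R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields*, 2023. arXiv:2107.09243.
13. R. Bauerschmidt, B. Dagallier. Log-Sobolev inequality for near critical Ising models. *Comm. Pure Appl. Math.*, 2024. arXiv:2202.02301.
14. M. Aizenman, D. Barsky, R. Fernández. The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.*, 1987.
15. M. Fisher. Critical temperatures of anisotropic Ising lattices II. *Phys. Rev.*, 1967.
16. T. Liggett. *Interacting Particle Systems*. Springer, 1985.
17. Y. Peres, P. Winkler. Can extra updates delay mixing? *Comm. Math. Phys.*, 2013.
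18. P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.
19. Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. arXiv:2203.04163.
20. B. Helffer, J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 1994.
21. R. Holley. Remarks on the FKG inequalities. *Comm. Math. Phys.*, 1974.

## A Appendix: Proofs

### A.1 Notation and known results

Write $x^v$ for $x$ with spin $v$ flipped, so that $p(x^v)\le e^{2B}p(x)$. Write $\nu\preceq\nu'$ if $\nu(f)\le\nu'(f)$ for every increasing $f$. For a scalar $\theta$, let $p_\theta=p_{\theta\mathbf 1}$. Densities and the norms $\|\cdot\|_r$ are taken with respect to $p$. We use three known facts.

**(T1) Monotonicity** [16, 21]. Under every $p_a$, also after conditioning on some spins, increasing functions are positively correlated (the FKG inequality). Hence $p_a\preceq p_b$ if $a\le b$. Dynamics with increasing up-rates and decreasing down-rates preserve increasing functions. By reversibility, a density $h$ evolves into $P_th$. Thus $q_t$ has an increasing density, as in [17].

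**(T2) Correlation bound** [12, Theorem 1.1 and Corollary 1.3]. For every field $a$, every $U\subset V$, and distinct $u,v\notin U$,
$$0\le p_a(x_v\mid x_U,\,x_u=1)-p_a(x_v\mid x_U,\,x_u=-1)\le2\Gamma_{uv}.$$
Also $0\le\mathrm{Cov}_a(x_u,x_v)\le\Gamma_{uv}$ for all $u,v$. Therefore $\mathrm{Var}_a(b\cdot x)\le B|b|^2$. Since this holds for all $a$, the function $b\cdot x$ is sub-Gaussian with variance proxy $B|b|^2$ under every $p_a$.

**(T3) Log-Sobolev inequality** [13, Theorem 1.1]. For all $a$ and $f$,
$$\mathrm{Ent}_{p_a}(f^2)\le C\sum_vp_a\big((D_vf)^2\big).$$
So any spin-flip dynamics reversible for $p_a$ with rates at least $1/B$ has spectral gap at least $c$. By Gross's hypercontractivity theorem (see [18]), $\|P_tf\|_{r'}\le\|f\|_r$ whenever $1<r\le r'$ and $r'-1\le e^{ct}(r-1)$.

### A.2 Domination by a uniform field

The first lemma uses a random-pinning interpolation of the kind studied in [19].

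**Lemma A.1.** *For every field $a$ and every increasing $f$,*
$$\mathrm{Cov}_a(f,M)\le C\sum_vp_a\big(\mathrm{Var}_a(x_v\mid x_{V\setminus v})\,D_vf\big).$$

*Proof.* For $v\notin U$, let $\gamma_v(U)=p_a(\mathrm{Cov}_a(f,x_v\mid x_U))\ge0$. For distinct $u,v\notin U$, the law of total covariance and (T2) give
$$0\le\gamma_v(U)-\gamma_v(U\cup u)\le\Gamma_{uv}\,\gamma_u(U).\tag{1}$$
Put $Z=\gamma_u(U)+\gamma_v(U)$ and $Z'=\gamma_u(U\cup v)+\gamma_v(U\cup u)$. Then $Z-Z'\le\Gamma_{uv}Z$. Conditioning on all spins but $x_v$ shows that $\Gamma_{uv}\le\tanh B<1$. Hence $Z-Z'\le C\Gamma_{uv}Z'$.

Let $U_s$ contain each site independently with probability $s$, and let $G_v(s)=\mathbb E\,\gamma_v(U_s\setminus v)$. Evaluate $Z$ and $Z'$ at $U_s\setminus\{u,v\}$. By (1), $\mathbb EZ'\le G_u(s)+G_v(s)$. Differentiating in $s$ gives
$$-\sum_vG_v'=\sum_{\{u,v\}}\mathbb E(Z-Z')\le C\sum_{\{u,v\}}\Gamma_{uv}(G_u+G_v)\le C\sum_vG_v.$$
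So $\sum_vG_v(0)\le C\sum_vG_v(1)$, which is the claim. ∎

**Lemma A.2.** *There is $\kappa=\kappa(B)>0$ such that, with $\theta(t)=-\frac12\log(1-e^{-2\kappa t})$,*
$$q_t\preceq p_{\theta(t)},\qquad p_{\theta(s)}P_t\preceq p_{\theta(s+t)},\qquad w_v(t)\le Ce^{-2\kappa t}.$$

*Proof.* Let $f$ be increasing and $\theta>0$. Let $\pi_v^\pm$ be the conditional probabilities of $x_v=\pm1$ under $p_\theta$, given the other spins. Since $\pi_v^+\alpha_v^-=e^{2\theta}\pi_v^-\alpha_v^+$,
$$-p_\theta(Lf)=2(e^{2\theta}-1)\sum_vp_\theta(\pi_v^-\alpha_v^+D_vf).$$
The conditional variance of $x_v$ is $4\pi_v^+\pi_v^-\le4B\pi_v^-\alpha_v^+$. Lemma A.1 therefore gives, for some $\kappa>0$,
$$-p_\theta(Lf)\ge\kappa(e^{2\theta}-1)\,\mathrm{Cov}_\theta(f,M).\tag{2}$$
The function $\theta(s)$ solves $\theta'=-\kappa(e^{2\theta}-1)$. By (2), the map $s\mapsto p_{\theta(s)}(P_{t-s}f)$ is nondecreasing on $(0,t]$. It tends to $q_t(f)$ as $s\downarrow0$. This proves the first two claims.

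Divide (2) by $\theta$ and let $\theta\downarrow0$ to get $-\mathrm{Cov}_p(Lf,M)\ge2\kappa\,\mathrm{Cov}_p(f,M)$. Hence $\mathrm{Cov}_p(P_tx_v,M)\le Be^{-2\kappa t}$. By the left inequality in (1) and reversibility,
$$w_v(t)\le C\,\mathrm{Cov}_p(P_tM,x_v)=C\,\mathrm{Cov}_p(P_tx_v,M).\qquad∎$$

The next lemma transfers tail bounds from $p$ to a law that may be nearly singular to $p$. It takes the place of any locality assumption on the graph.

**Lemma A.3.** *Suppose $\nu\preceq p_\theta$ and $\nu$ has an increasing density $h$. Let $\zeta:\mathcal T\to\mathbb R$ and $r>0$ satisfy $B\theta r\sum_u\|D_u\zeta\|_\infty\le1$. Then for every $s$,*
$$\nu(\zeta\ge s+1)\le e\,\big(p(\zeta>s)+e^{-r}\big).$$

*Proof.* Let $F=\exp(-r(s+1-\zeta)_+)$ and $b_u=r\|D_u\zeta\|_\infty$. The function $Fe^{-b\cdot x}$ is decreasing, so FKG under $p_b$ gives $\nu(F)\le p_b(h)\,p(F)$. Moreover,
$$p_b(h)=\frac{\nu(e^{b\cdot x})}{p(e^{b\cdot x})}\le\frac{p_\theta(e^{b\cdot x})}{p(e^{b\cdot x})}=\exp\int_0^1\!\!\int_0^1\mathrm{Cov}_{y\theta\mathbf 1+zb}(\theta M,\,b\cdot x)\,dy\,dz\le e$$
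by (T2). Finally, $\mathbb I[\zeta\ge s+1]\le F\le\mathbb I[\zeta>s]+e^{-r}$. ∎

### A.3 The evolution of gradients

We use a discrete analogue of the Helffer–Sjöstrand representation [20]. Write $Lf=\sum_ud_uD_uf$, where $d_u=2\alpha_u^+$ if $x_u=-1$ and $d_u=-2\alpha_u^-$ if $x_u=1$. Put $A_{vu}=D_vd_u$. Then $-2\le A_{vv}\le0$, and $A_{vu}\ge0$ for $u\ne v$.

For $u\ne v$ we have $2D_v\log\alpha_u^+-2D_v\log\alpha_u^-=4J_{uv}$. Together with (A2), this gives
$$\frac{4J_{uv}}B\le A_{vu}(x)+A_{vu}(x^u)\le4J_{uv},\qquad\sum_i\|D_iA_{vu}\|_\infty\le CJ_{uv},\qquad\sum_i\|D_iA_{vv}\|_\infty\le C.\tag{3}$$

For a family of functions $g=(g_v)_{v\in V}$, define
$$(\mathcal Ag)_v(x)=A_{vv}(x)g_v(x)+\sum_{u\ne v}A_{vu}(x)g_u(x^v),\qquad Q_t=e^{t(L+\mathcal A)},$$
where $L$ acts on each component. The product rule
$$D_v(fF)(x)=f(x)D_vF(x)+D_vf(x)F(x^v)$$
gives $DLf=(L+\mathcal A)Df$. Hence $DP_tf=Q_tDf$, and in particular $w(t)=p(Q_t\mathbf 1)$.

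The operator $\mathcal A+2$ has nonnegative entries. So $Q_t$ preserves order, and
$$(Q_tg)_v\ge e^{-2t}P_tg_v\qquad\text{for }g\ge0.\tag{4}$$
Define the norms $\|g\|_*=\max_vp(|g_v|)$ and $[g]=\sum_v\|g_v\|_\infty$. In each of them $P_t$ is a contraction and $\mathcal A$ has norm at most $C$. Therefore
$$\|Q_tg\|_*\le e^{Ct}\|g\|_*,\qquad[Q_tg]\le e^{Ct}[g].\tag{5}$$

Call a vector $b\in(0,\infty)^V$ *$K$-regular* if $Jb\le Kb$.

**Lemma A.4.** *Let $b$ be $K$-regular. Put $\phi(t)=Q_tb$ and $\bar\phi(t)=p(\phi(t))$. With constants depending on $B$ and $K$:*

1. *$e^{-2s}\phi(t)\le\phi(t+s)\le e^{Cs}\phi(t)$ for $s,t\ge0$.*
2. *$\bar\phi(t)$ is $C$-regular.*
3. *$[D\phi_v(t)]\le Ce^{Ct}b_v$.*
4. *If $\ell\ge\max(3,t)$, then $\|\phi_v(t)\|_{\ell^2}\le\ell^C\bar\phi_v(t)$, where the exponent of the norm is the number $\ell^2$. Moreover,*
$$p\big(|\log(\phi_v(t)/\bar\phi_v(t))|>C\log\ell\big)\le2e^{-\ell^2}.$$

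*Proof.* (1) We have $\partial_t\phi=Q_t(\mathcal Ab)$ and $-2b\le\mathcal Ab\le4Kb$. So $-2\phi\le\partial_t\phi\le4K\phi$.

(2) The function $\phi_u=D_uP_t(b\cdot x)$ does not depend on $x_u$, and $A_{vu}$ does not depend on $x_v$. Flipping a spin changes $p$ by a bounded factor. Hence (3) gives $p(A_{vu}(x)\phi_u(x^v))\ge cJ_{uv}\bar\phi_u$. It follows that
$$4K\bar\phi\ge\partial_t\bar\phi=p(\mathcal A\phi)\ge cJ\bar\phi-2\bar\phi.$$

(3) The scalar function $\phi_v$ solves $\partial_t\phi_v=L\phi_v+(\mathcal A\phi)_v$ and is constant at time $0$. Thus
$$D\phi_v(t)=\int_0^tQ_{t-s}\,D\big((\mathcal A\phi(s))_v\big)\,ds.$$
Let $y(s)=\max_v[D\phi_v(s)]/b_v$. The product rule, (3), part 1, and regularity give $[D((\mathcal A\phi(s))_v)]\le C(y(s)+e^{Cs})b_v$. Now (5) and Grönwall's inequality give $y(t)\le Ce^{Ct}$.

(4) Let $s=C_1\log\ell$ with $C_1$ large. If $t\le s$, part 1 suffices. Otherwise put $g=\phi(t-s)$ and $r=1+1/\ell$. Part 1 gives $\|g_u\|_\infty\le e^{C\ell}p(g_u)$, so interpolation gives $\|g_u\|_r\le Cp(g_u)$.

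For the upper bound, replace $\mathcal A$ by the entrywise larger operator $(\mathcal A'g)_v=4\sum_uJ_{uv}g_u(x^v)$. Expand $e^{s(L+\mathcal A')}$ as a sum of integrals of the products
$$P_{s_0}\mathcal A'P_{s_1}\cdots\mathcal A'P_{s_k},\qquad s_0+\dots+s_k=s.$$
By (T3), the factors $P_{s_i}$ together raise the exponent from $r$ to $\ell^2$ at no cost. At any exponent, each factor $\mathcal A'$ acts on the vector of component norms as at most $CJ$. Therefore
$$\|\phi_v(t)\|_{\ell^2}\le C\big(e^{CsJ}\bar\phi(t-s)\big)_v\le\ell^C\bar\phi_v(t),$$
by parts 2 and 1. Markov's inequality gives the upper tail.

For the lower tail, split $s$ into thirds. Apply hypercontractivity from $r$ to $2$, then the spectral gap, then hypercontractivity from $2$ to $\ell^2$. This gives
$$\|P_sg_v-p(g_v)\|_{\ell^2}\le Ce^{-cs}p(g_v)\le p(g_v)/(2e).$$
So $P_sg_v\ge p(g_v)/2$ outside an event of probability at most $e^{-\ell^2}$. Outside that event, (4) and part 1 give $\phi_v(t)\ge\ell^{-C}\bar\phi_v(t)$. ∎

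The vector $\mathbf 1$ is $B$-regular. Hence $w(t)$ is $C$-regular uniformly in $t$, and
$$w(t+s)\ge e^{-2s}w(t),\qquad w(t)\ge e^{-2t}\mathbf 1.\tag{6}$$
We apply Lemma A.4 only to multiples of the vectors $w(t)$, so its constants depend only on $B$. From now on $\ell\ge\ell_0$, with $\ell_0$ large in terms of $B$.

**Lemma A.5.** *If $s+t\le\ell$, then for every $v$,*
$$p\left(\left|\log\frac{(Q_sw(t))_v}{w_v(s+t)}\right|>C\log\ell\right)\le2e^{-\ell^2}.$$

*Proof.* Let $\psi=Q_t\mathbf 1$. By Lemma A.4 there are events $E_u$, each of probability at most $2e^{-\ell^2}$, such that
$$\psi_u\le\ell^Cw_u(t)+e^{C\ell}\,\mathbb I_{E_u},\qquad w_u(t)\le\ell^C\psi_u+e^{C\ell}\,\mathbb I_{E_u}.$$
Apply $Q_s$ and take expectations. By (5) and (6), the error terms contribute at most $e^{C\ell-\ell^2}\le w_v(s+t)/2$. Since $p(Q_s\psi)=w(s+t)$, the vector $p(Q_sw(t))$ is within a factor $\ell^C$ of $w(s+t)$. Now apply Lemma A.4(4) with $b=w(t)$. ∎

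### A.4 The gradient of the likelihood ratio

Put $s_0=C_0\log\ell$ and $\varepsilon=\theta(s_0)$, where $C_0$ is chosen below. Let $h_t$ be the density of $\nu_t=p_\varepsilon P_t$. It is increasing. For positive vectors $b^-$ and $b^+$, define the *excess*
$$E(t;b^-,b^+)=\big\|(Dh_t-b^+h_t)_+\big\|_*+\big\|(b^-h_t-Dh_t)_+\big\|_*.$$
It measures the failure of the bounds $b^-\le Dh_t/h_t\le b^+$.

**Proposition A.6.** *For a suitable $C_0$ and every $t\le\ell$, there are vectors with*
$$w(t)/\Lambda_\ell\le b^-\le b^+\le\min(\mathbf 1,\Lambda_\ell w(t))\qquad\text{and}\qquad E(t;b^-,b^+)\le e^{C\ell-\ell^2}.$$

*Proof.* We use time blocks of geometrically growing length. Within a block, we compare $Dh/h$ with the linear evolution $Q$. At the end of the block, we replace the linear evolution by a constant vector.

*Step 1: parameters.* Let $G=\ell^{C_2}$ satisfy $G\ge\ell^2$ and $\log(G/2)\ge1+C\log\ell$, with $C$ from Lemma A.5. For a small $\delta\in(0,1)$, put
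$$\tau_j=(1+\delta)^js_0,\qquad t_j=\tau_j-s_0,\qquad b_j^\pm=\varepsilon G^{\pm(j+1)}w(t_j),\qquad E_j=E(t_j;b_j^-,b_j^+).$$
We have $D_vh_0/h_0=e^{-\varepsilon x_v}\sinh\varepsilon\in[\varepsilon/2,2\varepsilon]$, so $E_0=0$.

Fix $j$, and let $T=\delta\tau_j$ be the length of block $j$. Note that $\tau_j\ge\delta(j+1)s_0$. Taking $C_0$ large in terms of $\delta$ therefore ensures $T\ge1$ and $G^{j+2}\le e^{\kappa\tau_j}$ for all $j$. By Lemma A.2, for all $s\ge0$ and all $v$,
$$\max\big(\varepsilon G^{j+2}w_v(t_j+s),\ \ell^2\theta(\tau_j)\big)\le\eta:=Ce^{-\kappa\tau_j}.\tag{7}$$
The constants in Steps 2 and 3 do not depend on $\delta$ or $C_0$. We choose $\delta$ small, then $C_0$, then $\ell_0$, so that each of the finitely many expressions $Ce^{CT}\eta$ needed there is at most $1$.

*Step 2: comparison within a block.* Let $0\le s\le T$ with $t_j+s\le\ell$. Write $h=h_{t_j+s}$, $g=Dh\ge0$, and $\phi^\pm=Q_sb_j^\pm$. Let $\mathcal D=\partial_s-L-\mathcal A$. Then $\mathcal Dg=\mathcal D\phi^\pm=0$ and $\partial_sh=Lh$.

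Let $c_u(x)\le1$ be the rate at which spin $u$ flips. Using $h(x^u)-h(x)=-2x_ug_u$, we compute
$$\mathcal D(h\phi^\pm)_v=-4\sum_uc_ug_uD_u\phi_v^\pm+2x_vg_v\sum_{u\ne v}A_{vu}\phi_u^\pm(x^v).$$
By Lemma A.4(1, 3) and regularity, there are numbers $k_{vu}^\pm(s)\ge0$ such that
$$|\mathcal D(h\phi^\pm)_v|\le\sum_uk_{vu}^\pm g_u,\qquad\sum_uk_{vu}^\pm\le Ce^{CT}b_{j,v}^\pm.$$

Define two barriers and the amounts by which $g$ crosses them:
$$W^+=\Big(1+\frac sT\Big)h\phi^+,\quad W^-=\Big(1-\frac s{2T}\Big)h\phi^-,\quad\xi^+=(g-W^+)_+,\quad\xi^-=(W^--g)_+.$$
Then $g_u\le2e^{CT}\eta h+\xi_u^+$ and $\phi_v^\pm\ge e^{-2T}b_{j,v}^\pm$. Hence, for either sign,
$$\pm\mathcal D(g-W^\pm)_v\le h\,b_{j,v}^\pm\Big(Ce^{CT}\eta-\frac{e^{-2T}}{2T}\Big)+2\sum_uk_{vu}^\pm\xi_u^+.$$
By Step 1, the bracket is nonpositive and $2\sum_uk_{vu}^\pm\le1$. Duhamel's formula, the positivity of $Q$, and (5) give
$$\|\xi^\pm(s)\|_*\le e^{Cs}\|\xi^\pm(0)\|_*+\int_0^se^{C(s-r)}\|\xi^+(r)\|_*\,dr.$$
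By Grönwall's inequality,
$$\|\xi^+(s)\|_*+\|\xi^-(s)\|_*\le e^{Cs}E_j.\tag{8}$$

*Step 3: returning to constant vectors.* Fix $v$, and let
$$\zeta=\left|\log\frac{(Q_sw(t_j))_v}{w_v(t_j+s)}\right|.$$
Lemma A.4(1, 3) gives $[D\zeta]\le Ce^{CT}$. Lemma A.2 gives $\nu_{t_j+s}\preceq p_{\theta(\tau_j)}$. By (7), Lemma A.3 applies with $r=\ell^2$. Combined with Lemma A.5, it gives
$$\nu_{t_j+s}\big(\zeta\ge\log(G/2)\big)\le Ce^{-\ell^2}.$$

Put $b^\pm=\varepsilon G^{\pm(j+2)}w(t_j+s)$. Outside this event, $W_v^+\le b_v^+h$ and $W_v^-\ge b_v^-h$. On the event, (7) still gives $W_v^+\le h$ and $b_v^-h\le h$. So (8) yields
$$E(t_j+s;b^-,b^+)\le e^{Cs}E_j+Ce^{-\ell^2}.\tag{9}$$

*Step 4: iteration.* At $s=T$, the left side of (9) is $E_{j+1}$. Any time $t\le\ell$ lies in a block with $j\le C\log\ell$. Iterating (9) bounds its excess by $e^{C\ell-\ell^2}$. Finally, $\ell^{-C}\le\varepsilon\le1$ and $G^{j+2}\le\exp(C\log^2\ell)$, while $b^+\le\mathbf 1$ by (7). ∎

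### A.5 Comparison with external fields

The next lemma is a stable form of Holley's criterion for stochastic domination [21].

**Lemma A.7.** *Let $\nu$ have density $h$, let $b\in[0,1]^V$, and let $f:\mathcal T\to[0,1]$ be increasing. Then*
$$\nu(f)-p_b(f)\le CN^2\|(Dh-bh)_+\|_*,\qquad p_b(f)-\nu(f)\le CN^2\|(4bh-Dh)_+\|_*.$$

*Proof.* Let $L_b$ have up-rates $e^{2b_v}\alpha_v^+$ and down-rates $\alpha_v^-$. It is reversible for $p_b$, and $F_s=e^{sL_b}f$ is increasing. The spectral gap and the bound $\min_xp_b(x)\ge e^{-CN}$ give
$$0\le2D_vF_s\le\min(1,e^{CN-cs}).$$
The right side has integral at most $CN$ over $s\ge0$. Pairing $x$ with $x^v$ and using detailed balance,
$$p_b(f)-\nu(f)=\int_0^\infty\nu(L_bF_s)\,ds=\int_0^\infty\sum_vp\Big(\mathbb I[x_v=-1]\,\alpha_v^+\,2D_vF_s\,\big[(e^{2b_v}-1)h-2D_vh\big]\Big)ds.$$
Both claims follow from $2b_v\le e^{2b_v}-1\le8b_v$. ∎

**Proof of Theorem 3.4.** Apply Lemma A.7 with the fields $b^+$ and $b^-/4$ from Proposition A.6. Since $N\le e^\ell$, the errors are at most $e^{-5\ell}$. By (T1), after enlarging $\Lambda_\ell$, every $s\le\ell$ satisfies
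$$p_{w(s)/\Lambda_\ell}(f)-e^{-5\ell}\le\nu_s(f)\le p_{\Lambda_\ell w(s)}(f)+e^{-5\ell}.$$
The all-plus state dominates $p_\varepsilon$, so $q_t\succeq\nu_t$. This proves the lower bound.

For the upper bound, first let $t\ge s_0$. Lemma A.2 gives $q_t\preceq\nu_{t-s_0}$, and (6) gives $w(t-s_0)\le\ell^{2C_0}w(t)$. The extra factor is absorbed into $\Lambda_\ell$.

If $t<s_0$, then (6) gives $\Lambda_\ell w(t)\ge\ell^2\mathbf 1$, after enlarging $\Lambda_\ell$ again. So $p_{\Lambda_\ell w(t)}$ gives the all-plus state probability at least $1-Ne^{2B-2\ell^2}\ge1-e^{-5\ell}$. The upper bound follows because $f$ is largest at that state. ∎

### A.6 Power of the rank test

**Proof of Theorem 3.1.** Apply Theorem 3.4 with $\ell=t+\log N+C_3$, where $C_3$ is a large constant. By (6), $\rho\ge e^{-2\ell}$.

(a) Let $F(y)=p(\{x:x\prec y\})+p(y)/2$. Then $\Pr\{R=1\}=q_t(F)$ and $p(F)=1/2$. The function $F$ is increasing because $a>0$.

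Put $s=\min(1,|a|/(2\Lambda_\ell))$ and $b=sa/|a|$. Then $b\le w(t)/\Lambda_\ell$ and $s\ge\rho/(4\Lambda_\ell)$. Hence $q_t(F)\ge p_b(F)-e^{-5\ell}$.

Let $Z(x)$ be $a\cdot x/|a|$, centered under $p$. The density of $p_b$ is $r=e^{sZ}/p(e^{sZ})$, which is nondecreasing along $\prec$. Let $X,X'$ be independent draws from $p$, and write $Z=Z(X)$ and $Z'=Z(X')$. Symmetrization and (T2) give
$$p_b(F)-\tfrac12=\tfrac14\,\mathbb E|r(X)-r(X')|\ge cs\,\mathbb E\big[|Z-Z'|\,e^{-|Z|-|Z'|}\big].$$
Spin covariances are nonnegative and each spin has variance at least $c$. So $\mathbb E|Z-Z'|^2\ge c$. By (T2), $\mathbb E[|Z-Z'|^3e^{|Z|+|Z'|}]\le C$. The Cauchy–Schwarz inequality now shows that the last expectation in the display is at least $c$. Thus
$$\Pr\{R=1\}-\tfrac12\ge c\rho/\Lambda_\ell-e^{-5\ell}\ge c\rho/(2\Lambda_\ell).$$

(b) We may assume $\sqrt n\,|w(t)|<1$, since the claim is otherwise trivial. Then $\rho=|w(t)|$.

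The density of $q_t^{\otimes n}$ is increasing, so the total variation distance is attained on an increasing event $E\subset\mathcal T^n$. Put $b=\Lambda_\ell w(t)$. Replacing one factor at a time by Theorem 3.4 gives
$$q_t^{\otimes n}(E)\le p_b^{\otimes n}(E)+ne^{-5\ell}.$$
The derivative of $p_{sb}^{\otimes n}(E)$ in $s$ is the covariance of $\mathbb I_E$ with a sum of $n$ independent copies of $b\cdot x$. By (T2) it is at most $\sqrt{nB}\,|b|$. Also $ne^{-5\ell}\le n\rho^2\le\sqrt n\,\rho$. The distance is therefore at most $(\sqrt B\Lambda_\ell+1)\sqrt n\,\rho$.

The final display of the theorem follows from (a), from (b) with $n=1$, and from $0\le F\le1$. ∎

**Proof of Corollary 3.2.** The assumed test shows that $\mathrm{TV}(q_t^{\otimes n},p^{\otimes n})\ge1/3$. By Theorem 3.1, the rank bias is at least $\gamma=1/(3\Lambda^2\sqrt n)$.

Take at least $2\gamma^{-2}\log(1/\alpha)$ observations and reject when $\bar r\ge\frac12+\frac\gamma2$. By Hoeffding's inequality, both error probabilities are at most $\alpha$. The exact binomial test at level $\alpha$ rejects whenever this test does. ∎

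**Proof of Theorem 3.3.** Lemma A.2, (T1), and (T2) give $0\le\mu_v(t)\le B\theta(t)$. So $t_*\le C\log N$. Fix $\ell=C\log N$ large enough that Theorem 3.4 applies to all $t\le t_*+\log N$.

*The size of $w(t_*)$.* For $b\ge0$ we have $p_b(x_v)-p(x_v)\le(\Gamma b)_v$. If also $b\le\mathbf 1$, this difference is at least $cb_v$. Note that $w(t)/\Lambda_\ell\le\mathbf 1$ by Lemma A.2. Theorem 3.4 with $f=(1+x_v)/2$ therefore gives
$$c|w(t)|/\Lambda_\ell-\tfrac12\le|\mu(t)|\le B\Lambda_\ell|w(t)|+\tfrac12.$$
So $|w(t_*)|\le C\Lambda_\ell$, and (6) forces $t_*\ge c\log N$. By continuity $|\mu(t_*)|=1$, so also $|w(t_*)|\ge c/\Lambda_\ell$.

*The decay of $w$.* By Jensen's inequality and Lemma A.4(4), for $t\le\ell$,
$$|w(t)|^2\le\sum_vp\big((D_vP_tM)^2\big)\le\ell^C|w(t)|^2.$$
The middle term is comparable to the Dirichlet form of $P_tM$, which decays at least at twice the spectral gap. Hence
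$$|w(t+s)|\le\ell^Ce^{-cs}|w(t)|.\tag{10}$$

(b) By (10), $|w(t_*+\omega)|\le C\Lambda_\ell\ell^Ce^{-c\omega}$. If the constant in $\omega$ is large, Theorem 3.1(b) gives $\mathrm{TV}(q_{t_*+\omega},p)\le1/\log N$. The distance does not increase afterwards.

(a) For $t\le t_*-\omega$ and a large constant in $\omega$, (10) gives $|w(t)|\ge4\Lambda_\ell\log N$. Put $b=a/(2\Lambda_\ell)$, so that $b\le w(t)/\Lambda_\ell\le\mathbf 1$ and $|b|\ge\log N$. With $Z=a\cdot x/|a|$,
$$p_b(Z)-p(Z)=|b|\int_0^1\mathrm{Var}_{sb}(Z)\,ds\ge c\log N.$$
Let $z$ be the midpoint of these two means. By (T2), both $p(Z\ge z)$ and $p_b(Z<z)$ are at most $e^{-c\log^2N}\le N^{-5}$.

The event $\{Z\ge z\}$ is increasing, so Theorem 3.4 gives $q_t(Z<z)\le2N^{-5}$. If $Z(Y)\ge z$ and $Z(X_j)<z$ for all $j$, then $R=m$. Therefore
$$\Pr\{R=m\}\ge1-(m+2)N^{-5}\ge1-mN^{-4}.\qquad∎$$
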